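# Separating Oracle Complexities of Any Orders in Convex Programs with Any Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex programs built from $m$ black-box convex functions. Each $f_i$ has its own derivative oracle, a known smoothness order $p_i$ with a known constant $L_i$, and its own tolerance $\varepsilon_i$. For a feasible system $f_i(x)\le0$ on a known closed convex subset of a Euclidean ball of radius $R$, we give a deterministic method that reaches $f_i(x)\le\varepsilon_i$ for all $i$ and calls oracle $i$ only $O\big(1+(L_iR^{p_i+1}/\varepsilon_i)^{2/(3p_i+1)}\big)$ times. The hidden constant depends on $p_i$ alone. For integer $p_i\ge1$, this matches the dimension-free lower bound for $f_i$ by itself.

The same bound holds for minimizing sums, maxima and other monotone convex compositions, with tolerances chosen to give the required objective accuracy. The case of two summands solves an open problem of Kamzolov, Gasnikov and Dvurechensky. Minimization under functional constraints costs at most an extra doubly logarithmic factor and needs no constraint qualification. When the functions depend on different variables, each radius can be measured in the function's own variables, at an extra factor $O(\log 3m)$. We count only oracle calls and assume that explicit convex subproblems are solved exactly.

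## 1 Introduction

The complexity of tensor methods for one convex function is known. If the $p$-th derivative is $L$-Lipschitz and a minimizer lies within distance $R$ of the starting point, accuracy $\varepsilon$ takes on the order of

$$\left(LR^{p+1}/\varepsilon\right)^{\frac{2}{3p+1}}\tag{1}$$

oracle calls. The lower bound is in [1]. It was attained up to logarithms in [2, 3], and up to constants in [4, 5].

Kamzolov, Gasnikov and Dvurechensky [6] asked whether a sum $f+g$ can be minimized with each oracle called at its own rate (1). They proved this up to logarithms for equal orders and left the optimal combination of different orders open. A sum, however, is only one way for functions to enter a problem, and we study the general question. *Suppose that a convex program contains any number of black-box functions, of any orders, in its objective and constraints. Can it be solved with each oracle called about as often as if its function were the only one?*

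For first-order oracles, separate counts are known for sums [7, 8, 9] and for saddle-point problems with three terms [10]. Such results do not directly cover constraints, because exact penalties destroy smoothness. Accelerated first-order methods for functional constraints and compositions appear in [11, 12, 13, 14]. The closest is that of Zoll and Grimmer [14], which allows different Hölder exponents. These methods evaluate all functions together, so the hardest function sets the count for every oracle. The same is true of the high-order methods for compositions in [15], which do not reach (1) for $p\ge2$. The total number of calls has been reduced by randomization for a maximum of Lipschitz functions [16], and by cutting planes for sums of low-dimensional functions [17]. We know of no earlier method that attains (1) separately for each constraint.

First, we consider functions of common variables. We attain (1) for every oracle at once, with no logarithms and no dependence on the number of functions, on the other orders, or on Lagrange multipliers. This covers systems of inequalities and monotone convex compositions. The method uses Taylor models as temporary constraints. On a sufficiently small region, one exact cut per function excludes that region whenever the models do. This replacement loses no progress, so it can be nested to any depth.

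Second, we allow each function its own variables and its own radius $R_i$. A common ball could then be $\sqrt m$ times larger than each individual one. We give another method whose bound for $f_i$ involves only $p_i,L_i,R_i,\varepsilon_i$ and a factor $\ln(3m)$.

Both methods extend to minimization under constraints. The additional factor is doubly logarithmic in a known bound on the sensitivity of the optimal value. Theorem 3 states all these bounds together.

Several ingredients are borrowed. Projecting a fixed center onto accumulated cuts comes from level methods [18, 19] and the hybrid projection method [20]. Contracted functions are from [21], and convex regularized Taylor models are from [22]. Our second method uses the extragradient correction of [2], shortened steps related to [5], and multiplicative weights [23]. Our contribution is the two ways of running different oracles on different time scales.

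## 2 Problem Statement and Preliminaries

Let $D$ be a known compact convex set in a finite-dimensional space, and let $c$ be a known continuous convex function on $D$. For $i=1,\dots,m$, let $E_i$ be a Euclidean space, let $x_i:D\to E_i$ and $s_i:D\to\mathbb R$ be known affine maps, and let $f_i:E_i\to\mathbb R$ be convex. We consider

$$c^*=\min\{c(u):\ u\in D,\ g_i(u)\le0\ \text{ for all } i\},\qquad g_i(u)=f_i(x_i(u))-s_i(u).\tag{2}$$

A point of $D$ is *feasible* if all $g_i$ are nonpositive there. A black-box objective enters (2) through its epigraph, as in Section 5.

Each set $x_i(D)$ lies in a known ball $B_i$ with center $x_i^0$ and radius $R_i>0$. The variables are *common* if all the maps $x_i$ coincide and all the balls coincide. We then write $x(u)$, $x^0$ and $R$.

**Definition 1.** Let $p\ge0$ be real, $P=\max\{p,1\}$ and $k=\lceil P\rceil$. A convex function $f$ has *order $p$ with constant $L>0$* if

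$$\|D^kf(x)-D^kf(y)\|\le L\|x-y\|^{p+1-k}\quad\text{for all }x,y.$$

Its oracle returns $f(x),Df(x),\dots,D^kf(x)$. For $p=0$, the first derivative means a fixed selection of subgradients, and $0^0=1$.

For integer $p\ge1$ this is a Lipschitz $p$-th derivative. The definition also includes Hölder derivatives and nonsmooth Lipschitz functions. We assume that $f_i$ has known order $p_i$ and known constant $L_i$, and we set

$$\mathcal N_i(\varepsilon)=\left(L_iR_i^{p_i+1}/\varepsilon\right)^{\frac2{3p_i+1}}.$$

Only oracle calls are counted. Computations with explicit functions and sets are assumed exact.

The next two lemmas are standard. Their proofs are in Appendix A.

**Lemma 1.** *Let $f$ have order $p$ with constant $L$. One call at $v$ gives a convex differentiable function $M$, the model of $f$ at $v$, such that for all $x$*

$$|M(x)-f(x)|\le2L\|x-v\|^{p+1},\qquad\|\nabla M(x)-\nabla f(x)\|\le2L\|x-v\|^p.$$

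**Lemma 2.** *For the same $f$, a base point $y$ and $\gamma\in(0,1]$, define*

$$\varphi(x)=f(y)+\frac{f(y+\gamma(x-y))-f(y)}{\gamma}.$$

*Then $\varphi$ is convex, $\varphi\le f$, and $\varphi$ has order $p$ with constant $\gamma^pL$. For $\tau\ge1$ and $0\le b\le\gamma$,*

$$(\tau+b)\,f\!\left(\frac{\tau y+bx}{\tau+b}\right)\le\tau f(y)+b\,\varphi(x).$$

We will reduce (2) to the following task.

**Definition 2.** A *halving step with errors $e_1,\dots,e_m$* receives a compact convex set $S\subseteq D$ and a point $u^0\in D$. It either reports correctly that $S$ has no feasible point, or returns $u=(u^0+z)/2$ with $z\in S$ and

$$g_i(u)\le\tfrac12\big(g_i(u^0)+e_i\big)\quad\text{for all }i.$$

Both of our implementations start with time $t=1$ and point $u=u^0$. To *play $z\in S$ for time $h$* means to update

$$u\leftarrow\frac{tu+hz}{t+h},\qquad t\leftarrow t+h.$$

At $t=2$, the point $u$ has the form required by Definition 2.

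For each function $f_i$, we divide the run into *windows* of duration at most $\gamma_i=1/N_i$, where $N_i$ is a positive integer. When a window opens, we form the function $\varphi_i$ of Lemma 2 with $\gamma=\gamma_i$ and $y=x_i(u)$. A window uses at most three oracle calls: one for $f_i(y)$, one for a model of $\varphi_i$, and one for a value and gradient of $\varphi_i$ when it closes.

Let $b$ be the duration of a window, and let $\bar z$ be the time average of the points played in it. By Lemma 2, $t\,g_i(u)$ increases over the window by at most $b[\varphi_i(x_i(\bar z))-s_i(\bar z)]$. Hence, at $t=2$,

$$2g_i(u)\le g_i(u^0)+\sum_{\text{windows of }f_i}b\,\big[\varphi_i(x_i(\bar z))-s_i(\bar z)\big].\tag{3}$$

The durations in this sum add up to $1$. Windows of duration zero are omitted.

## 3 Functions of common variables

Assume that the variables are common and that every $N_i$ is a power of two. Put

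$$N=\max_iN_i,\qquad q(z)=\frac{\|x(z)-x^0\|^2}{R^2}\in[0,1],\qquad\eta_i=\frac{2L_iR^{p_i+1}}{N_i^{(3p_i+1)/2}}.$$

The method makes at most $2N$ iterations. For $f_i$, these are divided into $2N_i$ windows of $N/N_i$ consecutive iterations. Functions with equal $N_i$ form a *group*. The windows of different groups are nested.

The *working set* $K$ consists of the points of $S$ that satisfy all stored inequalities. These are of two kinds. *Cuts* hold at every feasible point and are kept forever. *Temporary constraints* may exclude feasible points and are kept for one window.

---

**Algorithm 1: Halving with nested models**

Set $w=-1/N$. Perform $2N$ iterations of the following steps.

1. Process the groups whose windows start now, in increasing order of $N_i$. For each group, let $v$ minimize $q$ on $K$, or take any $v\in D$ if $K$ is empty. For each $i$ in the group, compute the model $M_i$ of $\varphi_i$ at $x(v)$ and add the temporary constraint
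$$G_i(z):=M_i(x(z))-s_i(z)-3\eta_i\le0.$$

2. If some $z\in K$ has $q(z)\le w+1/N$, play it for time $1/N$. Otherwise increase $w$ by $1/N$. If $t=2$, **return** $u$.

3. Process the groups whose windows end now, in decreasing order of $N_i$. For each group, remove its temporary constraints and set $T=\{z\in K:q(z)\le w\}$. If $T\neq\emptyset$, let $z'$ minimize the maximum of the group's functions $G_i$ on $T$. With $x'=x(z')$, add for each $i$ in the group the cut
$$\varphi_i(x')+\langle\nabla\varphi_i(x'),x(z)-x'\rangle\le s_i(z).$$

If no point was returned,ract **report** that $S$ has no feasible point.

---

**Theorem 1.** *For common variables and any powers of two $N_1,\dots,N_m$, Algorithm 1 calls oracle $i$ at most $6N_i$ times and performs a halving step with errors*

$$e_i=8L_iR^{p_i+1}N_i^{-(3p_i+1)/2}.$$

*Proof.* The count follows from the number of windows. Every cut holds at every feasible point, because $\varphi_i$ is convex and $\varphi_i\le f_i$. We prove by induction over the operations of the algorithm that

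$$q>w\quad\text{on }K.\tag{4}$$

This holds initially, and steps 1 and 2 preserve it. We must show that step 3 restores it after each group is processed.

*Localization.* Fix a window of one group. Let $K_0$ and $w_0$ be the working set and the value of $w$ just before its temporary constraints are added. All temporary constraints defining $K_0$ belong to groups with longer windows, which close after the present one. Thus $K\subseteq K_0$ throughout the window, including the moment when its set $T$ is formed.

The window has $N/N_i$ iterations. Therefore every point played in it, and every point of $T$, belongs to

$$C=\{z\in K_0:\ q(z)\le w_0+1/N_i\}.$$

If $C$ is empty, no point is played and $T$ is empty. Otherwise, optimality of $v$ on the convex set $K_0$ and (4) give

$$\|x(z)-x(v)\|^2\le R^2\big(q(z)-q(v)\big)\le R^2/N_i=:\rho^2\qquad(z\in C).$$

Since $\eta_i=2L_i\gamma_i^{p_i}\rho^{p_i+1}$, Lemmas 1 and 2 imply

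$$|M_i-\varphi_i|\le\eta_i,\qquad\|\nabla M_i-\nabla\varphi_i\|\le\eta_i/\rho\qquad\text{on }x(C).\tag{5}$$

*Replacing models by cuts.* Suppose that $T\ne\emptyset$. Property (4) held before the removal, so each point of $T$ violates a removed constraint. In particular, $\max_iG_i(z')>0$.

Take any $z\in T$. The directional derivative of $\max_iG_i$ at its minimizer $z'$ in the direction $z-z'$ is nonnegative. Hence some $i$ attaining the maximum at $z'$ satisfies $\langle\nabla G_i(z'),z-z'\rangle\ge0$. For this $i$,

$$M_i(x')+\langle\nabla M_i(x'),x(z)-x'\rangle-s_i(z)>3\eta_i.$$

We have $\|x(z)-x'\|\le2\rho$. By (5), replacing $M_i$ with $\varphi_i$ changes the left side by at most $3\eta_i$. So $z$ violates the new cut of $f_i$. The new cuts therefore exclude all of $T$, and (4) is restored.

*The output.* Every played point satisfies the current temporary constraints. By (5), it satisfies $\varphi_i(x(z))-s_i(z)\le4\eta_i$, and by convexity so does the average over a window. If $t$ reaches $2$, inequality (3) gives the claim with $e_i=4\eta_i$.

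Otherwise at most $N-1$ iterations play a point, so finally $w\ge1$. Since $q\le1$, property (4) shows that $K$ is empty. At that moment all windows are closed and only cuts remain. Hence $S$ has no feasible point. $\square$

## 4 Functions of separate variables

We now allow arbitrary maps $x_i$ and balls $B_i$. Each function will close its windows according to its own rule and carry its own penalty weight $\lambda_i$. Put $\ell=\ln(3m)$ and take integers $N_i\ge\ell$.

To describe one function, we drop its index. Set

$$\rho=R\sqrt{\gamma\ell},\qquad\eta=2L\gamma^p\rho^{p+1}.$$

Change units by dividing the norm of $E$ by $\rho$, and both $f$ and $s$ by $\eta$. The ball $B$ now has radius $(\gamma\ell)^{-1/2}$.

In each window there is an *anchor* $v\in B$, and $M$ is the model of $\varphi$ at $v$. With $d=\|x-v\|$, Lemmas 1 and 2 become

$$|M(x)-\varphi(x)|\le d^{p+1},\qquad\|\nabla M(x)-\nabla\varphi(x)\|\le d^p.\tag{6}$$

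Recall that $P=\max\{p,1\}$, and define two convex functions:

$$\begin{aligned}\psi(x,s)&=\lambda\Big[(M(x)-s-2)_++3d^2+\tfrac6{P+1}d^{P+1}\Big],\\ \Gamma(x,s)&=(M(x)-s-2)_++d^{P+1}.\end{aligned}$$

Write $a(z)=(x(z),s(z))$. During a window we store its elapsed time $b$, the time average $\bar a=(\bar x,\bar s)$ of the played values $a(z)$, and a subgradient $\omega\in\partial\psi(\bar a)$. When $b=0$, the values of $\bar a$ and $\omega$ are irrelevant. The subgradient has the form

$$\omega=\lambda\big(\theta\nabla M(\bar x)+\kappa(\bar x-v),\,-\theta\big),\qquad\kappa=6\big(1+\|\bar x-v\|^{P-1}\big),$$

where $\theta\in[0,1]$ and $\theta(M(\bar x)-\bar s-2)=(M(\bar x)-\bar s-2)_+$. Closing the window replaces the anchor by

$$v^+=\operatorname{Proj}_B\Big(v+\frac b{24\gamma}\,\xi\Big),\qquad\xi=\theta\big(\nabla M(\bar x)-\nabla\varphi(\bar x)\big)+\kappa(\bar x-v).\tag{7}$$

**Lemma 3.** *Suppose that $0<b\le\gamma$ and $b\,\Gamma(\bar a)\le2\gamma$. Let $a^*=(x^*,s^*)$ satisfy $x^*\in B$ and $f(x^*)\le s^*$. Then*

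$$b\langle\omega,\bar a-a^*\rangle\ge\lambda b\,\Gamma(\bar a)+12\gamma\lambda\big(\|v^+-x^*\|^2-\|v-x^*\|^2\big).$$

*Moreover, $\varphi(\bar x)-\bar s\le3+\Gamma(\bar a)$.*

The proof is in Appendix B. The lemma concerns averages over a window, and the windows of different functions overlap arbitrarily. The auxiliary problem below keeps all these averages on the graphs of the respective subdifferentials simultaneously.

---

**Algorithm 2: Halving with independent windows**

If $S$ is empty, report that it has no feasible point. Otherwise set $\lambda_i=1$ and $v_i=x_i^0$, and open a window for every $i$. Repeat the following steps.

1. Let $h$ be the largest number such that $t+h\le2$ and, for all $i$,
$$b_i+h\le\gamma_i,\qquad h\max_{z\in S}\Gamma_i(a_i(z))\le\gamma_i.$$
Any fixed upper bound on the maximum may be used during a window.

2. Put $b_i^+=b_i+h$ and $\bar a_i^+(z)=(b_i\bar a_i+h\,a_i(z))/b_i^+$. Find $z\in S$ minimizing
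$$\sum_{i=1}^m\Big[\frac{(b_i^+)^2}{h}\,\psi_i\big(\bar a_i^+(z)\big)-b_i\langle\omega_i,a_i(z)\rangle\Big].$$
Take subgradients $\omega_i^+\in\partial\psi_i(\bar a_i^+(z))$ from its optimality condition:
$$\sum_{i=1}^m\big\langle b_i^+\omega_i^+-b_i\omega_i,\ a_i(z)-a_i(z')\big\rangle\le0\quad\text{for all }z'\in S.\tag{8}$$
Play $z$ for time $h$, and replace $(b_i,\bar a_i,\omega_i)$ by $(b_i^+,\bar a_i^+(z),\omega_i^+)$.

3. Close each window with $b_i=\gamma_i$ or $b_i\Gamma_i(\bar a_i)\ge\gamma_i$, using (7). If the second condition holds, call the window *costly* and multiply $\lambda_i$ by $1+\gamma_i\ell/96$.

4. If some $\lambda_i>2m$, **report** that $S$ has no feasible point. Otherwise, if $t=2$, **return** $u$. If neither holds, open new windows in place of those just closed.

---

**Theorem 2.** *For any integers $N_i\ge\ln(3m)$, Algorithm 2 calls oracle $i$ at most $300N_i$ times and performs a halving step with errors, in the original units,*

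$$e_i=406\,L_i\big(R_i\sqrt{\ln(3m)}\big)^{p_i+1}N_i^{-(3p_i+1)/2}.$$

*Proof.* The auxiliary problem has a minimizer because $S$ is compact. Condition (8) is available because all $\psi_i$ are finite and convex.

Before a step, $b_i\Gamma_i(\bar a_i)<\gamma_i$. By convexity of $\Gamma_i$ and the choice of $h$, the step increases this quantity by at most $\gamma_i$. Thus Lemma 3 applies after every step.

*Number of windows.* We have $\gamma_i\ell\le1$, so $\ln(1+\gamma_i\ell/96)\ge\gamma_i\ell/97$. Before its last multiplication, $\lambda_i\le2m\le e^\ell$. Hence $f_i$ has at most $97N_i+1$ costly windows. Every other window, except possibly the last, has duration $\gamma_i$. There are therefore at most $98N_i+2\le100N_i$ windows, which proves the oracle count.

A step that neither closes a window nor ends the run has its length determined by the bounds on $\Gamma_i$. This positive length stays fixed until a window closes. So the algorithm terminates.

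*The returned point.* If the algorithm returns $u$, Lemma 3 bounds the sum in (3) by

$$\sum_{\text{windows}}b\,\big(3+\Gamma_i(\bar a_i)\big)\le3+2\gamma_i\cdot100N_i=203.$$

In the original units this is $203\eta_i=e_i$.

*The report of infeasibility.* Suppose that $u^*\in S$ is feasible, and put $a_i^*=a_i(u^*)$. We show that the weights never exceed $2m$. After any step, define

$$W_i=\sum_{\text{steps so far}}\big\langle b_i^+\omega_i^+-b_i\omega_i,\ a_i(z)-a_i^*\big\rangle.$$

Condition (8) gives $\sum_iW_i\le0$.

Drop the index $i$. In one step,

$$a(z)=\bar a^++\frac bh(\bar a^+-\bar a)=\bar a+\frac{b^+}h(\bar a^+-\bar a).$$

Consequently,

$$\begin{aligned}\langle b^+\omega^+-b\omega,\ a(z)-a^*\rangle={}&b^+\langle\omega^+,\bar a^+-a^*\rangle-b\langle\omega,\bar a-a^*\rangle\\&+\frac{bb^+}h\langle\omega^+-\omega,\ \bar a^+-\bar a\rangle.\end{aligned}$$

The last term is nonnegative, since either $b=0$ or both vectors are subgradients of the same $\psi$. The other terms telescope within a window. Hence each window contributes to $W$ at least its last value of $b\langle\omega,\bar a-a^*\rangle$.

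Apply Lemma 3 to all windows. For a window that is still open, use (7) only in the analysis. Let $\lambda^{(j)}$ be the weight in window $j$, let $A_j$ be the squared distance from its anchor to $x^*$, and let $\lambda$ be the current weight. The weights do not decrease, and $0\le A_j\le4/(\gamma\ell)$. Summation by parts gives

$$12\gamma\sum_j\lambda^{(j)}(A_{j+1}-A_j)\ge-\frac{48}\ell\,\lambda.$$

In a costly window, $\lambda^{(j)}b\,\Gamma(\bar a)\ge\lambda^{(j)}\gamma$, which is $96/\ell$ times the increase of the weight. In every other window this term is nonnegative. Therefore

$$W_i\ge\frac{96}\ell(\lambda_i-1)-\frac{48}\ell\lambda_i=\frac{48}\ell(\lambda_i-2).$$

Summing over $i$ gives $\sum_i\lambda_i\le2m$. So infeasibility is never reported when $S$ has a feasible point. $\square$

## 5 Multi-Constraint Tensor Method

We now solve (2), assuming that it is feasible. Fix positive tolerances $\varepsilon_0,\varepsilon_1,\dots,\varepsilon_m$. Call $u\in D$ a *$\mu$-solution* if

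$$c(u)\le c^*+\mu\varepsilon_0,\qquad g_i(u)\le\mu\varepsilon_i\quad\text{for all }i.$$

Let $\Lambda\ge0$ be a known bound on the sensitivity of the optimal value:

$$u\in D,\quad g_i(u)\le\varepsilon_i\ \text{ for all }i\quad\Longrightarrow\quad c(u)\ge c^*-\Lambda\varepsilon_0.\tag{9}$$

The choice $\Lambda=(\max_Dc-\min_Dc)/\varepsilon_0$ is always valid.

---

**Algorithm 3: Restarts with a search over levels**

1. Compute the model $M_i$ of each $f_i$ at $x_i^0$. Intersect $D$ with all the constraints
$$M_i(x_i(u))-s_i(u)\le2L_iR_i^{p_i+1}.$$
Let $u$ minimize $c$ on the new set $D$. Put $H_i=4L_iR_i^{p_i+1}$, $\mu=\max_iH_i/\varepsilon_i$ and $J=\lceil\log_2(4\Lambda+5)\rceil$.

2. While $\mu>1$, perform the following phase.
   - Put $e_i=\mu\varepsilon_i/4$, and call $i$ *active* if $e_i<H_i$. Define the levels
   $$c_j=c(u)-\mu\varepsilon_0+(2^j-1)\mu\varepsilon_0/4,\qquad j=0,\dots,J.$$
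   - *Test $j$* is a halving step for the active functions, with errors $e_i$, starting point $u$ and $S=\{z\in D:c(z)\le c_j\}$. It succeeds if it returns a point.
   - Run test $J$, and regard test $0$ as failed. By bisection, find $j$ such that test $j$ failed and test $j+1$ succeeded.
   - Replace $u$ by the output of test $j+1$, and replace $\mu$ by $5\mu/8$.

3. **Return** $u$.

---

The halving steps use Algorithm 1 when the variables are common, and Algorithm 2 otherwise.

**Theorem 3.** *Assume that (2) is feasible, that each $f_i$ is convex of known order $p_i\ge0$ with known constant $L_i$, and that (9) holds. Algorithm 3 returns a $1$-solution and calls oracle $i$ at most*

$$1+C\,(p_i+1)\,\chi\,\log_2\log_2(4\Lambda+5)\left(\frac{L_iR_i^{p_i+1}}{\varepsilon_i}\right)^{\frac2{3p_i+1}}$$

*times. Here $C$ is an absolute constant, $\chi=1$ for common variables, and $\chi=\ln(3m)$ in general.*

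*Proof.* By Lemma 1, step 1 keeps every feasible point and ensures $g_i\le H_i$ on the new set $D$. Thus the initial $u$ is a $\mu$-solution. We show that each phase preserves this property.

Let $u^*$ solve (2). Applying (9) to $u^*+(u-u^*)/\mu$ and using convexity gives $c(u)\ge c^*-\mu\Lambda\varepsilon_0$. Hence $c_0\le c^*\le c_J$. In particular, test $J$ succeeds. The index $j$ found by bisection satisfies $c_j\le c^*$, because either $j=0$ or the set in test $j$ has no feasible point.

The new point $u^+$ satisfies

$$c(u^+)\le\frac{c(u)+c_{j+1}}2=c_j+\frac58\mu\varepsilon_0\le c^*+\frac58\mu\varepsilon_0.$$

For active $i$, Definition 2 gives $g_i(u^+)\le\frac58\mu\varepsilon_i$. For inactive $i$, we have $g_i(u^+)\le H_i\le\frac14\mu\varepsilon_i$. So $u^+$ is a $(5\mu/8)$-solution.

It remains to count the calls. For active $i$, we have $L_iR_i^{p_i+1}/e_i>1/4$. In Algorithm 1, take the smallest power of two $N_i\ge\mathcal N_i(e_i/8)$. In Algorithm 2, take $N_i=\lceil\ln(3m)\,\mathcal N_i(e_i/406)\rceil$. Theorems 1 and 2 then give errors at most $e_i$. In both cases, one test calls oracle $i$ at most

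$$C'\chi\,\mu^{-2/(3p_i+1)}\mathcal N_i(\varepsilon_i)$$

times, with an absolute constant $C'$. Inactive oracles are not called.

A phase has at most $1+\lceil\log_2J\rceil$ tests. The values of $\mu$ exceed $1$ and form a geometric sequence. Hence the sum of $\mu^{-2/(3p_i+1)}$ over the phases is at most

$$\big(1-(5/8)^{2/(3p_i+1)}\big)^{-1}=O(p_i+1).$$

Adding the call in step 1 completes the proof. $\square$

We next specialize the theorem. Let $Q$ be a known closed convex subset of a Euclidean ball of radius $R$, and let all $f_i$ be functions of $x\in Q$. By Lemma 1, one call gives a compact interval $I_i\supseteq f_i(Q)$. In the first three corollaries, the hidden constant for oracle $i$ depends only on $p_i$.

**Corollary 1 (inequalities).** *If the system $f_i(x)\le0$, $i=1,\dots,m$, has a solution in $Q$, then $O(1+\mathcal N_i(\varepsilon_i))$ calls to each oracle $i$ suffice to find $x\in Q$ with $f_i(x)\le\varepsilon_i$ for all $i$.*

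*Proof.* Take $D=Q$, $s_i=0$, $c=0$ and $\Lambda=0$. $\square$

**Corollary 2 (compositions).** *Let $\Phi:\mathbb R^m\to\mathbb R$ be known, convex and nondecreasing in each argument. Suppose that $\Phi(s_1+\varepsilon_1,\dots,s_m+\varepsilon_m)\le\Phi(s)+\varepsilon$ for all $s$. Then $F(x)=\Phi(f_1(x),\dots,f_m(x))$ can be minimized on $Q$ to accuracy $2\varepsilon$ with $O(1+\mathcal N_i(\varepsilon_i))$ calls to each oracle $i$.*

*Proof.* Take $u=(x,s)$, $D=Q\times I_1\times\dots\times I_m$, $c(u)=\Phi(s)$ and $\varepsilon_0=\varepsilon$. Then $c^*=\min_QF$. If $g_i(u)\le\varepsilon_i$ for all $i$, then $F(x)\le c(u)+\varepsilon$. This proves both (9) with $\Lambda=1$ and the claimed accuracy. $\square$

For a maximum, take every $\varepsilon_i=\varepsilon$. For a sum, take any tolerances with $\sum_i\varepsilon_i=\varepsilon$. With two summands and $Q$ a ball containing a minimizer, this solves the open problem of [6] without logarithmic factors.

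**Corollary 3 (functional constraints).** *Suppose that $f^*=\min\{f_1(x):x\in Q,\ f_i(x)\le0\text{ for }i\ge2\}$ is a feasible problem. A point $x\in Q$ with $f_1(x)\le f^*+2\varepsilon_1$ and $f_i(x)\le\varepsilon_i$ for $i\ge2$ can be found with*

$$O\big(1+\mathcal N_i(\varepsilon_i)\log\log(4\Lambda+5)\big)$$

*calls to each oracle $i$, where $\Lambda=|I_1|/\varepsilon_1$. If Lagrange multipliers exist and have known upper bounds $\bar\lambda_i$, one may instead take $\Lambda=1+\sum_{i\ge2}\bar\lambda_i\varepsilon_i/\varepsilon_1$.*

*Proof.* Take $D=Q\times I_1$, $c=s_1$, $\varepsilon_0=\varepsilon_1$ and $s_i=0$ for $i\ge2$. The first value of $\Lambda$ always satisfies (9). For the second, the inequalities $g_i(u)\le\varepsilon_i$ imply

$$s_1\ge f_1(x)-\varepsilon_1\ge f^*-\sum_{i\ge2}\bar\lambda_i\varepsilon_i-\varepsilon_1.\qquad\square$$

These three proofs also apply to functions $f_i(A_ix)$ with known linear maps $A_i$. Then $R_i$ is the radius of a known ball containing $A_iQ$, and the bounds gain the factor $\ln(3m)$.

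**Corollary 4 (uniform convexity).** *In the setting of Corollary 2, suppose that known weights $\pi_i>0$ satisfy $\Phi(s+\delta\pi)\le\Phi(s)+\delta$ for all $s$ and all $\delta>0$. Suppose also that $F(x)-F(x^*)\ge\frac\sigma r\|x-x^*\|^r$ on $Q$, with $x^*\in Q$ and known $\sigma>0$, $r\ge2$. Put*

$$n=\lceil\log_2(2+\sigma R^r/\varepsilon)\rceil,\qquad Z_i=\left(\frac{L_iR^{p_i+1-r}}{\pi_i\sigma}\right)^{\frac2{3p_i+1}}.$$

*Accuracy $\varepsilon$ is reached with $O(n+Z_i)$ calls to oracle $i$ if $r<p_i+1$, and $O(n+nZ_i)$ calls if $r=p_i+1$. The constants depend only on $p_i$ and $r$.*

*Proof.* Given a ball of radius $\rho$ containing $x^*$, apply Corollary 2 on its intersection with $Q$, with final accuracy $\frac\sigma r(\rho/2)^r$. The output lies within distance $\rho/2$ of $x^*$. This costs $O\big(1+Z_i(\rho/R)^{2(p_i+1-r)/(3p_i+1)}\big)$ calls. Sum over $\rho=R,R/2,\dots,2^{1-n}R$. $\square$

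Finally, we compare with the lower bound of [1]. For every integer $p\ge1$ and every deterministic $p$-th order method, it gives a convex function in sufficiently high dimension on which accuracy $\varepsilon$ requires $\Omega_p\big((LR^{p+1}/\varepsilon)^{2/(3p+1)}\big)$ calls. This function has an $L$-Lipschitz $p$-th derivative and a minimizer within distance $R$ of the starting point.

The hard functions differ only by rotations, so their minimum value can be treated as known. Take such a function, shifted to have minimum zero, as $f_i$, and take all other functions to be zero. It follows that, for integer $p_i\ge1$, no individual count in Corollary 1 can be improved by more than a constant factor. The same holds for the bound of Theorem 3 with common variables and bounded $\Lambda$.

## 6 Conclusion

For systems of convex inequalities and monotone convex compositions in common variables, every oracle can be called at its own rate (1), whatever the number and orders of the other functions. Minimization under functional constraints adds at most a doubly logarithmic factor. Measuring each radius in the function's own variables adds at most a factor $O(\log 3m)$.

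We do not know whether either extra factor is necessary. Our optimality statement concerns the worst case for each oracle separately. It does not exclude a smaller total number of calls when $m$ is large, as in [16]. We have also not bounded the arithmetic cost of the auxiliary problems or analyzed their inexact solution.

## Appendix A. Models and contracted functions

*Proof of Lemma 1.* Put $d=\|x-v\|$. For $p\le1$, let $M$ be the linearization of $f$ at $v$. The gradient bound follows from Definition 1.

For $p>1$, let $\Omega$ be the Taylor polynomial of degree $k$ at $v$. Taylor's formula gives

$$\|\nabla\Omega(x)-\nabla f(x)\|\le Ld^p,\qquad\|\nabla^2\Omega(x)-\nabla^2f(x)\|\le Ld^{p-1}.$$

Set $M(x)=\Omega(x)+Ld^{p+1}/(p+1)$. The added term has Hessian at least $Ld^{p-1}I$, so $\nabla^2M\succeq\nabla^2f\succeq0$. Its gradient has norm $Ld^p$, which proves the gradient bound.

In both cases $M(v)=f(v)$. Integrating along $[v,x]$ gives the bound on values. $\square$

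*Proof of Lemma 2.* Convexity of $\varphi$ is immediate. We have $D^k\varphi(x)=\gamma^{k-1}D^kf(y+\gamma(x-y))$, so its constant is $\gamma^{k-1}\gamma^{p+1-k}L=\gamma^pL$.

By convexity, the quotient $[f(y+\beta(x-y))-f(y)]/\beta$ is nondecreasing in $\beta>0$. Comparing $\beta=\gamma$ with $\beta=1$ gives $\varphi\le f$. For $b>0$, comparing $\beta=b/(\tau+b)\le\gamma$ with $\beta=\gamma$ gives the last inequality. For $b=0$ it is an equality. $\square$

## Appendix B. The estimate for one window

*Proof of Lemma 3.* Put $d=\|\bar x-v\|$, and evaluate $M$, $\varphi$ and their gradients at $\bar x$. Write $\Gamma=\Gamma(\bar a)$. By (6),

$$|M-\varphi|\le1+d^{P+1}.\tag{10}$$

Hence $\varphi-\bar s\le(M-\bar s-2)_++3+d^{P+1}=3+\Gamma$, which is the second claim.

For the first claim, convexity and $\varphi(x^*)\le f(x^*)\le s^*$ give

$$\begin{aligned}\lambda^{-1}\langle\omega,\bar a-a^*\rangle&=\theta\big(\langle\nabla\varphi,\bar x-x^*\rangle-\bar s+s^*\big)+\langle\xi,\bar x-x^*\rangle\\&\ge\theta(\varphi-\bar s)+\langle\xi,\bar x-v\rangle+\langle\xi,v-x^*\rangle.\end{aligned}\tag{11}$$

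Since $d^{P-1}\le1+d^{P+1}\le1+\Gamma$, the assumptions imply $b\kappa\le6b(2+\Gamma)\le24\gamma$. Projection onto $B$ does not increase the distance to $x^*$. Expanding the square in (7), we obtain

$$\begin{aligned}b\langle\xi,v-x^*\rangle&\ge12\gamma\big(\|v^+-x^*\|^2-\|v-x^*\|^2\big)-\frac{b^2\|\xi\|^2}{48\gamma}\\&\ge12\gamma\big(\|v^+-x^*\|^2-\|v-x^*\|^2\big)-\frac{b\|\xi\|^2}{2\kappa}.\end{aligned}\tag{12}$$

Next, (6) gives $\|\xi-\kappa(\bar x-v)\|\le\theta d^p$. Considering $d\le1$ and $d\ge1$ separately shows that $d^{2p}/(2\kappa)\le1+d^{P+1}$. Therefore

$$\begin{aligned}\langle\xi,\bar x-v\rangle-\frac{\|\xi\|^2}{2\kappa}&=\frac{\kappa d^2}2-\frac{\|\xi-\kappa(\bar x-v)\|^2}{2\kappa}\\&\ge3d^{P+1}-\theta\big(1+d^{P+1}\big).\end{aligned}$$

Together with (10), this yields

$$\theta(\varphi-\bar s)+\langle\xi,\bar x-v\rangle-\frac{\|\xi\|^2}{2\kappa}\ge\theta(M-\bar s-2)+(3-2\theta)d^{P+1}\ge\Gamma.\tag{13}$$

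Multiplying (11) by $\lambda b$ and applying (12) and (13) proves the first claim. $\square$
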